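# Crossing Numbers of Learning Curves in Quadratic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how often two learning curves of a centered quadratic network can exchange order. Counting parameters suggests a polynomial in the dimension $d$, but no polynomial bound holds. We construct two analytic input laws, arbitrarily close to Gaussian, that share all diagonal-anchored spectral measures and differ in a single fourth moment. From a common teacher and the identity initialization, their loss curves cross $2^{\Omega(d)}$ times in an arbitrarily short interval. For exactly Gaussian inputs, a teacher with independent random eigenvalues admits, with high probability, two initial states whose inverses differ in one sign and whose curves cross $d^{\Omega(\log d)}$ times. Superpolynomially many exact observations can therefore fail to identify an identifiable state. The order $d^{\Theta(\log d)}$ is exact in a weak-signal limit. Without that restriction, the Gaussian crossing number is polynomially equivalent to the maximal number of real zeros of a determinant with exponential entries. Improving the known bound $5^d$ to $2^{d^{o(1)}}$ would prove Valiant's permanent-versus-determinant conjecture.

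## 1 Introduction

Training runs are often compared by stopping early and keeping the one with smaller loss. Such a comparison presumes that the order of two loss curves does not change too often. The same presumption underlies identification from finitely many loss values, since each meeting of two curves is an observation that cannot separate them.

Yang (2026) encounters both situations in centered quadratic networks. In a numerical example, the loss gap between two spectrally matched input laws changes sign. For Gaussian inputs, two distinct curves with a common teacher are shown to meet fewer than $5^d$ times. Hence any $5^d$ exact observations identify the initial state, up to signs, when the teacher is rationally independent. That bound counts the terms of an expanded determinant, whereas the state has only $d(d+1)/2$ parameters.

We say that two curves *cross at least $\nu$ times* if their difference has alternating nonzero signs at $\nu+1$ increasing times. Our question is whether the number of crossings is bounded by a polynomial in the number of parameters.

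The answer is negative and has three parts. First, one fourth moment that is invisible to the anchored spectra can cause exponentially many crossings (Theorem 3.1). Second, for Gaussian inputs and a typical teacher, the largest number of crossings caused by weak sign changes in the initial state is $d^{\Theta(\log d)}$ (Theorem 4.1). Third, the unrestricted Gaussian problem is equivalent to a root-counting problem for determinants (Theorem 5.1). An upper bound close to our lower bound would therefore separate VP from VNP (Corollary 5.2).

**Relation to existing theory.** The Gaussian Riccati solution is established; see Ziyin et al. (2026). Its closed-walk expansion, the trigonometric density tilts and the notion of anchored spectral equivalence are taken from Yang (2026). We know of no earlier superpolynomial lower bound for crossings in this model.

Repeated quadratic maps are a classical source of many real roots (Borodin and Cook, 1976). They also underlie Nesterov's Chebyshev–Rosenbrock function (Gürbüzbalaban and Overton, 2012). Here the objective cannot be designed freely, and every stage of a cascade reacts on the previous one. The work lies in realizing the cascade by an input law and showing that these reactions do not erase the oscillation.

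The quasi-polynomial complexity of parametric shortest paths is due to Gusfield (1980) and Carstensen (1983), with refinements by Mulmuley and Shah (2001) and Gajjar and Radhakrishnan (2019). Hrubeš and Yehudayoff (2021) connect such envelopes with algebraic complexity. Our embedding in a random teacher uses approximation by random subset sums, in the spirit of Lueker (1998).

Deriving permanent lower bounds from root bounds is the idea of Koiran (2011) and Koiran et al. (2015). Their polynomial conjectures were recently refuted (arXiv:2612.49731); that construction is not used here. We claim no new root bound for determinants. Theorem 5.1 transfers every such bound, in either direction, to learning curves.

| Ingredient | Prior result | Statement proved here |
|---|---|---|
| Matched spectra | The loss curves can differ. | They can cross $2^{\Omega(d)}$ times. |
| Exact observations | Any $5^d$ times identify the state. | For a typical teacher, some $d^{\Omega(\log d)}$ times do not. |
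| Signed cycles | One cycle sets the size of a loss gap. | The envelope of all cycles gives its exact number of zeros in the weak-signal limit. |
| Real roots | Root bounds imply permanent lower bounds. | Gaussian loss gaps reproduce the sign changes of every exponential determinant. |

**Scope.** All results concern exact population dynamics. The compared laws and states are constructed, and their loss gaps are extremely small. We do not determine the unrestricted Gaussian crossing number, and we prove no upper bound for non-Gaussian laws.

## 2 Model and a family of admissible laws

Let $x\in\mathbb R^d$ have mean zero and covariance $I$. The student is $f_W(x)=\langle WW^\top,xx^\top-I\rangle/\sqrt2$. The label is the same expression with $WW^\top$ replaced by a teacher $T=\operatorname{diag}(t_1,\dots,t_d)\succ0$. Put $M=WW^\top$ and $E=M-T$. The population loss and the gradient flow of $W$, in training time $s$, give

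$$
L=\tfrac14\mathbb E(x^\top Ex-\operatorname{tr}E)^2=\tfrac12\langle E,HE\rangle,
\qquad \dot M=-2\{HE,M\}. \tag{2.1}
$$

Here $H$ is the self-adjoint moment operator and $\{A,D\}=AD+DA$. The standard Gaussian density $\varphi_0$ has $H=\mathrm{Id}$. Auxiliary symbols are local to each section.

**Proposition 2.1 (Realization of block couplings).** *Partition the coordinates into blocks, and let*

$$\mathcal V(E)=\sum_j\langle A_j,E\rangle\langle D_j,E\rangle .$$

*Suppose that the symmetric matrices $A_j,D_j$ are supported on two different diagonal blocks, and that $D_j$ has zero diagonal. There is a bounded analytic $\psi$, bilinear in each pair $(A_j,D_j)$, with the following property. If $\varepsilon\|\psi\|_\infty<1$, then $\varphi_0(1+\varepsilon\psi)$ is a positive density whose two-coordinate marginals are standard Gaussian, and*

$$
L=\tfrac12\|E\|_F^2+\tfrac\varepsilon2\mathcal V(E)+\varepsilon\sum_j\operatorname{tr}(A_jED_jE). \tag{2.2}
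$$

*The flow preserves block-diagonal matrices, and the last sum vanishes on them.*

*Proof.* Take Yang's functions $\chi_1(x)=\sqrt e\sin x$ and $\chi_2(x)=(1-e\cos\sqrt2x)/2$. For a standard Gaussian $X$, both are centered, and

$$\mathbb EX\chi_1(X)=\mathbb EX^2\chi_2(X)=1,\qquad \mathbb EX\chi_2(X)=0 .$$

Define

$$\psi_A=\sum_iA_{ii}\chi_2(x_i)+\sum_{i<k}A_{ik}\chi_1(x_i)\chi_1(x_k),\qquad \psi=\sum_j\psi_{A_j}\psi_{D_j}.$$

Every term of $\psi$ is a product of centered functions of at least three coordinates. This proves normalization and the marginal statement.

Under $\varphi_0$, the function $\psi_A$ is orthogonal to affine functions, and $\mathbb E[\psi_Ax_ix_k]=A_{ik}$. A monomial of degree at most four therefore pairs nontrivially with $\psi_A\psi_D$ only if it has degree two in each of the two blocks. Consequently

$$\mathbb E[\psi_A\psi_D(x^\top Ex-\operatorname{tr}E)^2]=2\langle A,E\rangle\langle D,E\rangle+4\operatorname{tr}(AEDE),$$

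which gives (2.2). The trace is a quadratic form in the entries joining the two blocks. It vanishes, with its gradient, at block-diagonal $E$. ∎

**Gaussian inputs.** Write $M(0)^{-1}=T^{-1/2}(I+B)T^{-1/2}$ with $B\succ-I$. Since $M^{-1}$ solves a linear equation,

$$
L=\tfrac12\sum_{i,j}t_it_jK_{ij}^2,\qquad K=(I+Z)^{-1}Z,\qquad Z=e^{-2Ts}Be^{-2Ts}. \tag{2.3}
$$

If the absolute row sums of $Z$ are below one, then

$$L=\tfrac12\sum_{m,n\ge1}(-1)^{m+n}\operatorname{tr}(TZ^mTZ^n)$$

converges absolutely as a sum over closed walks. A walk of length $k$ has coefficient at most $kt_{\max}^2$ in absolute value.

Let $B_\pm$ have zero diagonal and equal absolute entries. Call a closed walk *discordant* if its sign products in $B_+$ and $B_-$ differ. Only discordant walks contribute to $L_+-L_-$. The $2k$ traversals of a discordant simple $k$-cycle $\gamma$ together contribute

$$
2(-1)^k\kappa_\gamma\prod_{e\in\gamma}(Z_+)_e,\qquad
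\kappa_\gamma=\sum_{i,j\in\gamma,\ i\ne j}t_it_j>0 . \tag{2.4}
$$

## 3 Exponentially many crossings under matched spectra

**Theorem 3.1 (One hidden moment and exponentially many crossings).** *Let $n\ge2$, $d=3n+3$, $T=\operatorname{diag}(2,1,\dots,1)$ and $W(0)=I$. For every $\rho\in(0,1)$ and $s_*>0$ there are analytic densities $\varphi_\pm$ with the following properties.*

1. *They satisfy $|\varphi_\pm/\varphi_0-1|\le\rho$, and all their two-coordinate marginals are standard Gaussian.*
2. *Their moments through degree four agree, except for $\mathbb E[x_1^2x_{d-1}x_d]$. A Frobenius isometry $U$ fixing every diagonal matrix satisfies $H_-=UH_+U^*$.*
3. *Their training losses cross at least $2^{n/2-7}-2$ times in $(0,s_*)$.*

*The same laws work for all diagonal teachers near $T$, including teachers with simple spectrum.*

The isometry gives $\langle D,g(H_+)D'\rangle=\langle D,g(H_-)D'\rangle$ for all diagonal $D,D'$ and every function $g$. This is Yang's equality of anchored spectral measures.

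### 3.1 A squaring cascade

Use the blocks $\{1\}$ and $\{2,3\}$, followed by $n$ triples. Write the corresponding blocks of $E$ as

$$
(a),\qquad
\begin{pmatrix}q_0&y\\y&q_0\end{pmatrix},\qquad
\begin{pmatrix}
p_k&\operatorname{Re}z_k&\operatorname{Im}z_k\\
\operatorname{Re}z_k&q_k+\operatorname{Re}w_k&\operatorname{Im}w_k\\
\operatorname{Im}z_k&\operatorname{Im}w_k&q_k-\operatorname{Re}w_k
\end{pmatrix},\quad 1\le k\le n,
$$

with $z_k,w_k\in\mathbb C$. Initially $a=-1$ and all other variables vanish. For $|\delta|,|\eta|\le1$, introduce the abbreviations $w_0=-\delta a+iy$ and $z_{n+1}=-i\eta a$, and set

$$
\mathcal V=ay-\sum_{k=0}^n\operatorname{Re}(\bar z_{k+1}w_k). \tag{3.1}
$$

Each real product in (3.1) joins two blocks and has an off-diagonal factor, so Proposition 2.1 applies. Fix $\varepsilon>0$ with $\varepsilon\|\psi\|_\infty\le\rho$ for all these $\delta,\eta$.

Hats denote the coordinates of the gradient $HE$. Its $p$ and $q$ coordinates equal those of $E$, so the two diagonal entries of the second block stay equal. The other coordinates are

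$$
\begin{aligned}
\hat z_k&=z_k-\tfrac\varepsilon4w_{k-1},&
\hat y&=y+\tfrac\varepsilon4(a-\operatorname{Im}z_1),\\
\hat w_k&=w_k-\tfrac\varepsilon4z_{k+1},&
\hat a&=a+\tfrac\varepsilon2(y+\delta\operatorname{Re}z_1+\eta\operatorname{Im}w_n).
\end{aligned} \tag{3.2}
$$

Block multiplication in (2.1), with the index $k\ge1$ suppressed, gives

$$
\begin{aligned}
\dot z&=-2[(2+p+q)\hat z+(p+q)z+\hat w\bar z+w\bar{\hat z}],\\
\dot w&=-2[2(1+q)\hat w+2qw+\hat zz],\\
\dot p&=-4[p(1+p)+\operatorname{Re}(\hat z\bar z)],\\
\dot q&=-2[2q(1+q)+2\operatorname{Re}(\hat w\bar w)+\operatorname{Re}(\hat z\bar z)],\\
\dot y&=-4[(1+q_0)\hat y+q_0y],\\
\dot q_0&=-4[q_0(1+q_0)+\hat yy],\qquad \dot a=-4(2+a)\hat a .
\end{aligned} \tag{3.3}
$$

The input law passes $w_{k-1}$ to $z_k$, and the term $\hat zz$ squares it into $w_k$. Each triple thus roughly doubles a complex phase.

### 3.2 The leading response

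Let $\mathcal If(u)=\int_0^uf$. Define polynomials by

$$
f_0=1+iu,\quad f_k=\tfrac14(\mathcal If_{k-1})^2,\qquad
h_n=1,\quad h_{k-1}=\tfrac12(\mathcal If_{k-1})(\mathcal Ih_k),
$$

and put

$$
\Pi=\operatorname{Im}\Big[i\,\mathcal Ih_0+\sum_{k=0}^nf_kh_k\Big].
$$

The $f_k$ describe the forward signal, and the $h_k$ describe the reaction on earlier blocks. Let $m_k=3\cdot2^{k-1}-1$, so that $m_{k+1}=2m_k+1$, and let $R=2m_n$. A prime denotes $\partial_\eta$ at $\eta=0$.

**Lemma 3.2 (Scaling limit of the loss response).** *For each $u>0$,*

$$\lim_{\delta\downarrow0}\delta^{-R}L'(\delta u/\varepsilon)=-\tfrac\varepsilon2\Pi(u).$$

*Proof.* Work at $\eta=0$ and assign the following powers of $\delta$, called orders, to the state variables and their derivatives.

| Variable | Order | Derivative | Order |
|---|---|---|---|
| $a+1$ | $1$ | $a'$ | $R+1$ |
| $y$ | $1$ | $y'$ | $R$ |
| $q_0$ | $2$ | $q_0'$ | $R+1$ |
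| $z_k$ | $m_k$ | $z_k'$ | $R+1-m_k$ |
| $w_k$ | $2m_k$ | $w_k'$ | $R+1-2m_k$ |
| $p_k,q_k$ | $2m_k$ | $p_k',q_k'$ | $R+1$ |

Then $w_0$ has order $1$ and $w_0'$ has order $R$. Also $z_{n+1}=0$, while $z_{n+1}'=-ia$ has order $0=R+1-m_{n+1}$. By (3.2):

- $\hat a,\hat y,\hat z_k,\hat w_k$ have orders $0,\ 0,\ m_k-1,\ 2m_k$;
- $\hat a',\hat y',\hat z_k',\hat w_k'$ have orders $R,\ R-1,\ R+1-m_k,\ R-2m_k$.

Substitute these orders in (3.3) and in its $\eta$-derivative. In the equation for a variable of order $j$, every term has order at least $j-1$. For six families of variables, the terms attaining $j-1$ are

$$
\begin{aligned}
\dot y&:\ -4\hat y,&\dot z_k&:\ -4\hat z_k,&\dot w_k&:\ -2\hat z_kz_k,\\
\dot y'&:\ -4\hat y',&\dot w_k'&:\ -4\hat w_k',&\dot z_k'&:\ -2(\hat w_k'\bar z_k+w_k'\bar{\hat z}_k).
\end{aligned}
$$

In the remaining equations, the terms attaining $j-1$ involve only constants and these six families.

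Divide each variable by its assigned power and put $s=\delta u/\varepsilon$. The resulting system is polynomial in $\delta$ and has zero initial data. At $\delta=0$, keeping the same letters, we have $w_0=1+iu$, $z'_{n+1}=i$, and

$$
\begin{aligned}
\partial_uz_k&=w_{k-1},&\partial_uw_k&=\tfrac12w_{k-1}z_k,&\partial_uy'&=\operatorname{Im}z_1',\\
\partial_uw_k'&=z_{k+1}',&\partial_uz_k'&=\tfrac12(z'_{k+1}\bar z_k+w_k'\bar w_{k-1}).
\end{aligned}
$$

These equations integrate to $w_k=z_k^2/4$ and $z_k'=w_k'\bar z_k/2$. Hence

$$w_k=f_k,\qquad z_{k+1}'=i\bar h_k,\qquad y'=\operatorname{Re}\mathcal Ih_0 .$$

The other variables are obtained by integration. The limiting solution is therefore global, and the rescaled solutions converge to it on compact intervals.

Finally, $(\|E\|_F^2)'$ has order $R+1$. The only terms of $\mathcal V'$ with order below $R+1$ are $ay'$ and $-\operatorname{Re}(\bar z'_{k+1}w_k)$, which have order $R$. After division by $\delta^R$, their sum tends to $-\operatorname{Re}\mathcal Ih_0-\sum_k\operatorname{Im}(f_kh_k)=-\Pi$. ∎

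**Lemma 3.3 (The reactions oscillate in phase).** *The polynomial $\Pi$ changes sign at least $2^{n/2-7}-2$ times on $(0,\infty)$.*

*Proof.* Say that $F$ has *type* $(r,l,\mu)$ if

$$F(u)=c\,u^r\,\mathbb E\prod_{j=1}^l(1+iuU_j),$$

where $c>0$ and the $U_j\in[0,1]$ are random variables whose sum has mean $\mu$ and variance at most $r$. Taking independent copies shows that types add under multiplication.

The integral $\mathcal IF$ has the same form, with $r$ replaced by $r+1$ and each $U_j$ by $\beta U_j$. Here $\beta$ is independent of the $U_j$ and has density $(r+1)b^r$ on $[0,1]$. It satisfies

$$\mathbb E\beta=\frac{r+1}{r+2},\qquad \operatorname{Var}\beta\le(r+2)^{-2}.$$

If $l\le r+1$, integration therefore raises the variance by at most one and lowers the mean by at most one. Thus $\mathcal IF$ has type $(r+1,l,\mu\frac{r+1}{r+2})$.

The polynomials $f_0$ and $h_n$ have types $(0,1,1)$ and $(0,0,0)$. All other $f_k,h_k$ are positive multiples of products of two integrals, so the condition $l\le r+1$ persists. With $N=2^n$, induction shows that $f_n$ has type $(2N-2,N,\mu_*)$, where

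$$\mu_*=N\prod_{j=1}^n(1-2^{-j})\ge N/4 .$$

Now compare

$$f_kh_k=\tfrac14(\mathcal If_{k-1})^2h_k,\qquad
f_{k-1}h_{k-1}=\tfrac12f_{k-1}(\mathcal If_{k-1})(\mathcal Ih_k).$$

Each arises from the factors $f_{k-1},f_{k-1},h_k$ by integrating two of them. Their first two type indices agree, and their means differ by at most two. So every $f_kh_k$ has type $(2N-2,N,\mu_k)$ with $|\mu_k-\mu_*|\le2n$. Let $c_k>0$ be its constant.

For real $x$, we have $|\log(1+ix)-ix|\le x^2/2$. For $0<u\le1/(8\sqrt N)$ it follows that

$$
\left|\frac{f_kh_k}{c_ku^{2N-2}}-e^{i\mu_*u}\right|
\le e^{Nu^2/2}-1+u\sqrt{2N}+2nu<\tfrac12 .
$$

The polynomial $h_0$ also has order $2N-2$ and constant $c_0$. On the same interval,

$$|\mathcal Ih_0|\le c_0u^{2N-1}e^{Nu^2/2}\le c_0u^{2N-2}/4 .$$

With $c=\sum_kc_k$, we obtain $|\Pi(u)/(cu^{2N-2})-\sin\mu_*u|<3/4$. The signs of $\Pi$ therefore alternate at the points $(j-\frac12)\pi/\mu_*$ of this interval. There are at least $\sqrt N/(32\pi)-\frac12$ such points. ∎

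*Proof of Theorem 3.1.* Let $u_j$ be the alternation points from Lemma 3.3. By Lemma 3.2, we can fix $\delta>0$ so that all $s_j=\delta u_j/\varepsilon$ lie in $(0,s_*)$ and $L'(s_j)$ alternates in sign. Let $\varphi_\pm$ be the laws with parameters $\pm\eta$. Since

$$L_+(s_j)-L_-(s_j)=2\eta L'(s_j)+O(\eta^3),$$

every sufficiently small $\eta>0$ gives part 3. Part 1 follows from Proposition 2.1.

The parameter $\eta$ enters (3.1) only through $\eta E_{11}E_{d-1,d}$. Among moments through degree four, it changes only the stated one. Its contribution to (2.2) is

$$\varepsilon\eta\left(\tfrac12E_{11}E_{d-1,d}+E_{1,d-1}E_{1,d}\right).$$

Because $n\ge2$, the entries $E_{d-1,d}$ and $E_{1,d-1}$ occur elsewhere only in $\|E\|_F^2$. Let $U$ negate these two entries and their transposes. It fixes diagonal matrices and exchanges the two quadratic forms, proving part 2.

The last assertion follows from continuity of the finitely many loss values in $T$. ∎

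## 4 A quasi-polynomial crossing law for Gaussian inputs

We now keep the law Gaussian and vary the initial state. Choose a simple graph on $\{1,\dots,d\}$, edge signs $\sigma_e^\pm$ and exponents $b_e>0$. The associated *weak-signal family* is

$$(B_\pm)_e=\sigma_e^\pm e^{-\Lambda b_e},\qquad \Lambda\to\infty,$$

with all other entries zero. Both initial states tend to $T$. For a simple cycle $\gamma$, put

$$\ell_\gamma(u)=\sum_{e\in\gamma}b_e+u\sum_{i\in\gamma}t_i,$$

and let $\ell_*$ be the minimum of these lines over discordant cycles.

Call the family *generic* if the lines have distinct intercepts and no three are concurrent. This excludes only finitely many hyperplanes of exponents, since three distinct zero-one vectors are never collinear.

**Theorem 4.1 (Sharp order in the weak-signal limit).**

1. *For every teacher and every generic weak-signal family, and all large $\Lambda$, the two curves either coincide or meet at most $d^{C\log d}$ times on $[0,\infty)$.*
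2. *Let $t_1,\dots,t_d$ be independent samples from a fixed law on $(0,\infty)$ with bounded density and finite variance. With probability tending to one, there is a generic weak-signal family whose curves cross at least $d^{c\log d}$ times for all large $\Lambda$. Its two inverse initial states differ only in the sign of one symmetric pair of entries.*

*Here $d\ge2$, and $c,C>0$ are absolute constants.*

We use two published facts about acyclic directed graphs with $n$ vertices and edge costs $b_e+a_eu$. The shortest source–sink cost has at most $n^{O(\log n)}$ breakpoints (Gusfield, 1980). There are simple graphs with $n^{\Omega(\log n)}$ breakpoints whose coefficients are rationals of $O(\log^3n)$ bits (Gajjar and Radhakrishnan, 2019, Theorem 1).

**Lemma 4.2 (Crossings are envelope breakpoints).** *Consider a generic family with a discordant cycle, and put $c_\gamma=2(-1)^{|\gamma|}\kappa_\gamma\prod_{e\in\gamma}\sigma_e^+$. For large $\Lambda$, the zeros of $L_+-L_-$ on $[0,\infty)$ are simple. They correspond bijectively to the positive breakpoints of $\ell_*$ at which $c_\gamma$, for the minimizing cycle, changes sign.*

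*Proof.* At $s=\Lambda u/4$, the entry $(Z_\pm)_{ij}$ has modulus $e^{-\Lambda\lambda_{ij}(u)}$, where

$$\lambda_{ij}(u)=b_{ij}+u(t_i+t_j)/2\ge b_{\min}.$$

The edges used an odd number of times by a closed walk decompose into cycles. If the walk is discordant, so is one of these cycles. A discordant walk with $k$ steps that is not a single traversal of a cycle therefore has $\lambda$-length at least $\ell_*(u)+b_{\min}\max(1,k-d)$. There are at most $d^k$ such walks. Summing them and using (2.4) gives, uniformly for $u\ge0$,

$$
L_+-L_-=\sum_{\gamma\ \mathrm{discordant}}c_\gamma e^{-\Lambda\ell_\gamma(u)}+r(u),\qquad
|r|+\Lambda^{-1}|\partial_ur|=O\big(e^{-\Lambda(\ell_*(u)+b_{\min})}\big).
$$

Outside fixed small neighborhoods of the breakpoints, one line lies below all others by a uniform margin. There are no zeros there.

Near a breakpoint where $\gamma$ gives way to $\gamma'$, divide by $e^{-\Lambda\ell_\gamma}+e^{-\Lambda\ell_{\gamma'}}$. The quotient is $c_\gamma(1-\theta)+c_{\gamma'}\theta$, up to an error exponentially small in $C^1$. Here $\theta$ is a logistic function of $u$ with rate proportional to $\Lambda$.

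Equal signs give no zero. Opposite signs confine the zeros to an interval where $\theta$ is bounded away from $0$ and $1$. The derivative has order $\Lambda$ and constant sign there, so there is exactly one simple zero. ∎

**Lemma 4.3 (Prescribed sums of random eigenvalues).** *Let $\bar t$ be the mean of the law in Theorem 4.1, and let $|\theta-m\bar t|\le2\bar t+1$. For large $m$, a sample of $2m^2$ eigenvalues contains $m$ whose sum is within $2^{-m}$ of $\theta$, except with probability $e^{-c_1\sqrt m}$. The constant $c_1>0$ depends only on the law.*

*Proof.* Split the sample into $m$ batches, each consisting of $m$ pairs. In one batch, choose one member of each pair. Let $Y$ count the successful choices among the $2^m$ possibilities.

For summands with bounded density and finite variance, the densities of the normalized sums converge uniformly to the normal density (Petrov, 1975, Chapter VII). Each sum thus has density at least $c_2/\sqrt m$ near $\theta$, and $\mathbb EY\ge c_2/\sqrt m$.

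Conditioned on the summands of one choice, any other sum still contains an independent eigenvalue. Its conditional density is at most the density bound $F$ of the law. Hence $\mathbb EY^2\le(1+2F)\mathbb EY$, and

$$\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge c_1/\sqrt m .$$

The $m$ batches are independent. ∎

*Proof of Theorem 4.1.* Without a discordant cycle, the curves coincide. Otherwise, for $u\ge0$, the value $\ell_*(u)$ is the least $\lambda$-length of a discordant closed walk with at most $d$ steps. Record the starting vertex, the current vertex, the step number and the discordance parity. This gives a shortest-path problem in an acyclic graph with $O(d^3)$ vertices. Gusfield's bound and Lemma 4.2 prove part 1.

For part 2, put $n=\lfloor d^{1/12}\rfloor$ and $m=n^4$. Take a graph whose shortest-path cost $g$ has $\nu=n^{\Omega(\log n)}$ breakpoints. Clearing denominators makes its coefficients integers bounded by $2^{n^3}$. Its breakpoints are then ratios of integers bounded by $Q=2n2^{n^3}$.

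Translate $u$ by $Q+1$ and divide the costs by $2^{n^3}$. Now $|a_e|\le1$, and the breakpoints lie in $[1,2Q+1]$. They are at least $Q^{-2}$ apart, and the slope drops by at least $Q^{-1}$ at each. The second difference of $g$ with step $Q^{-2}/3$ is at most $-Q^{-3}/3$ at every breakpoint. Consequently:

$(*)$ A piecewise affine function that is within $Q^{-3}/20$ of $g$ plus an affine function on $[0,2Q+2]$ has at least $\nu$ breakpoints in that interval.

Delete vertices lying on no source–sink path. Insert zero-cost edges so that the graph is layered. It has at most $n^3$ edges, and all directed source–sink paths have the same length $r\le n$.

By Markov's inequality, each eigenvalue is at most $2\bar t$ with probability at least $1/2$. With probability tending to one, the first $n^4$ coordinates contain enough such eigenvalues to assign one to every vertex. For each edge $e=(v,v')$, apply Lemma 4.3 to a fresh sample with

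$$\theta=m\bar t-t_{v'}+a_e .$$

This uses at most $2n^{11}$ further coordinates, and the total failure probability is at most $n^3e^{-c_1n^2}$.

Replace $e$ by an undirected path through the $m$ selected coordinates. Give each of its edges the exponent $(\Gamma+b_e)/(m+1)$, where $\Gamma$ is large. Add a closing edge from the sink to the source with exponent $1$, and let $\sigma^\pm$ differ on this edge alone. Unused coordinates remain isolated.

The discordant cycles are those through the closing edge. A cycle that traverses some original edge backwards uses at least $r+2$ original edges. For large $\Gamma$, it is never minimal on $[0,2Q+2]$. The cycle of a directed path $P$ satisfies

$$
\Big|\ell_\gamma(u)-1-r\Gamma-u(t_{\rm source}+rm\bar t)-\sum_{e\in P}(b_e+a_eu)\Big|\le ur2^{-m}.
$$

The right side is $o(Q^{-3})$ on $[0,2Q+2]$. Perturb the exponents slightly to make the family generic. By $(*)$, the envelope $\ell_*$ has at least $\nu$ breakpoints.

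Finally choose the signs $\sigma_e^+$ independently and uniformly. Two distinct cycles have opposite coefficient signs with probability $1/2$. Some choice therefore changes sign at $\nu/2$ or more breakpoints, and Lemma 4.2 completes the proof. ∎

**Corollary 4.4 (No polynomial count works for every design).** *For the random teacher above, with probability tending to one, there are $d^{c\log d}$ distinct times at which two initial states that are not sign conjugate have equal losses.*

*Proof.* Use the crossing times. Sign-conjugate states would have identical curves. ∎

These teachers are almost surely rationally independent, so the full curve does identify the state (Yang, 2026). For generic times, $d(d+1)+1$ observations already suffice (Sontag, 2002). Generic designs and arbitrary designs are thus separated superpolynomially.

Some hypothesis on the teacher is necessary. For $T=\operatorname{diag}(1,\dots,d)$, clearing denominators in the loss gap leaves a polynomial of degree $O(d^2)$ in $e^{-4s}$.

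## 5 What an upper bound on crossings would prove

Let $\mathsf X(d)$ be the maximal number of crossings of two Gaussian learning curves with a common teacher in dimension $d$. Let $\mathsf D(n)$ be the maximal number of distinct real zeros of a function

$$F(u)=\det\big(c_{ij}e^{-a_{ij}u}\big)_{i,j\le n}\not\equiv0,\qquad a_{ij},c_{ij}\in\mathbb R .$$

Both quantities are nondecreasing.

**Theorem 5.1 (Learning curves and exponential determinants).** *For an absolute integer constant $C$,*

$$\mathsf X(d)\le\mathsf D(Cd^6),\qquad \mathsf D(n)\le\mathsf X(Cn^4).$$

*The second inequality is realized with the teacher and both initial states arbitrarily close to $I$.*

*Proof.* A *branching program* is a layered directed graph with one source, one sink and labeled edges. It computes the sum, over source–sink paths, of the products of their labels. We use two standard conversions (Valiant, 1979; Mahajan and Vinay, 1997; see Ikenmeyer and Landsberg, 2017, Section 3).

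- An $n\times n$ determinant has a program with $n$ layers of edges and $O(n^4)$ edges, labeled by signed matrix entries.
- A program with $v$ vertices computes, up to sign, a determinant of size below $v$ whose entries are labels, zeros and ones.

A label that is a sum of exponentials can be replaced by parallel paths of length two, after subdividing all edges.

For the first inequality, put $\tau_\pm=\det(I+Z_\pm)>0$. By Cramer's rule, $\tau_\pm(K_\pm)_{ij}$ is a $d\times d$ determinant whose entries are sums of at most two exponentials. By (2.3), the function $\tau_+^2\tau_-^2(L_+-L_-)$ is a linear combination of $2d^2$ products of four such determinants. Joining their programs in series and in parallel gives $O(d^6)$ vertices. Now convert back to a determinant.

For the second inequality, let $F$ have $\nu$ real zeros. A small constant shift preserves a sign change near each zero of odd order. For one choice of its sign, it also splits at least half of the zeros of even order. After adding such a constant and translating $u$, we may assume that $F$ alternates in sign at $\nu+1$ positive points. It is computed by a program with $O(n^4)$ edges in $n$ layers and labels $c_ee^{-a_eu}$.

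Subdivide each edge by a midpoint, and join the sink to the source. Give the original vertices teacher eigenvalue $1$, and give the midpoint of $e$ eigenvalue $1+\omega a_e$, with $\omega>0$ small. In $B_\pm$, place $\alpha c_e$ and $\alpha$ on the two halves of $e$, and $\pm\alpha$ on the closing edge. For small fixed $\alpha>0$, both states are admissible.

At time $s=u/(4\omega)$, put $\xi=\alpha e^{-u/\omega}$. The nonzero entries of $Z_\pm/\xi$ are

$$c_ee^{-a_eu/2},\qquad e^{-a_eu/2},\qquad \pm1,$$

and do not depend on $\omega$. The shortest discordant walks have length $k=2n+1$. They are the traversals of the cycles formed by a directed source–sink path and the closing edge. As $\omega\downarrow0$, we have $\xi\to0$ and $\kappa_\gamma\to k(k-1)$. Equation (2.4) gives

$$\xi^{-k}(L_+-L_-)\big(u/(4\omega)\big)\longrightarrow-2k(k-1)F(u).$$

For small $\omega$, the curves therefore cross at least $\nu$ times. ∎

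**Corollary 5.2 (The cost of improving $5^d$).** *If $\mathsf X(d)\le2^{d^{o(1)}}$, then the permanent is not the determinant of any polynomial-size matrix of affine forms over $\mathbb C$. If $\mathsf X(d)\le2^{(\log d)^{O(1)}}$, then $\mathrm{VP}\ne\mathrm{VNP}$ over $\mathbb C$.*

*Proof.* We adapt the argument of Koiran et al. (2015). With indices $0\le i,k<n$, the family

$$g_n=\sum_{\beta\in\{0,1\}^n}\prod_i\big(1+\beta_i(x_i-1)\big)\prod_{i,k}\big(1+\beta_i\beta_k(y_{ik}-1)\big)$$

belongs to VNP. It is therefore a projection of a permanent of polynomial size (Valiant, 1979). Substitute $x_0=-e^{4u}$, $x_i=e^{2^{i+2}u}$ for $i\ge1$, and $y_{ik}=e^{-2^{i+k+1}}$. The result is

$$e^{2u^2}\sum_{j=0}^{2^n-1}(-1)^je^{-2(j-u)^2}.$$

Since $2\sum_{k\ge1}e^{-2k^2}<1$, this function has sign $(-1)^j$ at $u=j$. It has at least $2^n-1$ zeros.

Suppose $g_n$ has a determinantal representation of size $S(n)\ge n$. Convert it to a branching program, and make the program real by tracking real and imaginary parts. Theorem 5.1 then gives

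$$\mathsf X\big(S(n)^{O(1)}\big)\ge2^n-1 .$$

A polynomial $S$ contradicts the first hypothesis. If $\mathrm{VP}=\mathrm{VNP}$, one can take $S(n)=2^{(\log n)^{O(1)}}$ (Bürgisser, 2000, Chapter 2), which contradicts the second. ∎

## 6 Discussion

Two mechanisms produce more crossings than a parameter count predicts. With Gaussian inputs, the modes evolve through a determinant, and the loss gap follows whichever discordant cycle is currently strongest. Parametric shortest paths then give the exact weak-signal order $d^{\Theta(\log d)}$. With non-Gaussian inputs, a product formed in one block can drive the next block. Matrix multiplication then doubles a phase at every stage, and an arbitrarily small departure from Gaussianity yields exponentially many crossings.

Each crossing count is witnessed by finitely many strict inequalities. It persists under small changes of the teacher and initial states, and under gradient descent with a sufficiently small step. It says nothing about detection under fixed measurement noise.

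The unrestricted Gaussian crossing number lies between $d^{c\log d}$ and $5^d$, and its order remains open. By Theorem 5.1, determining it up to polynomial changes of dimension is the same problem as determining $\mathsf D$.
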